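# Correlated label noise can select any support among exponentially many features

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a quadratically parametrised linear model, gradient flow with isotropic label noise solves a weighted Lasso, and thereby selects one particular support. We ask which supports can be selected when the covariance of the noise may be chosen. For $n$ Gaussian samples with $d$ features, we show that a prescribed set of $n$ features can be selected until $\log d$ reaches $0.4208\ldots n$, and not beyond. For the signed parametrisation the sharp threshold is $0.4525\ldots n^{2/3}$. Both constants are explicit. Every set of $n$ features is selectable until $\log d$ is of order $n$ in the first model and of order $n^{1/3}$ in the second, and these orders are optimal. In particular, unless $d$ is exponentially large, centred label noise can lead the flow to any vertex of the polyhedron of nonnegative interpolators.

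**Keywords:** Label noise, Implicit bias, Lasso, Empty ellipsoids, Random matrices.

## 1 Introduction

An overparametrised model can fit its training set in many ways, and the noise of the algorithm influences which fit is returned. Label noise, a fresh centred perturbation of the outputs at each step, is the best understood instance. It drives the iterates towards flat minimisers (Blanc et al., 2020; Damian et al., 2021), and for quadratic parametrisations it recovers sparse predictors (HaoChen et al., 2021; Li et al., 2022).

Pillaud-Vivien, Reygner and Flammarion (2022) made the latter effect explicit. They showed that the continuous time dynamics solves a weighted Lasso, and that it selects the support which satisfies a certain *domination condition*. At most one interpolator has such a support. They remark that a general noise covariance can be inserted in their model, but their analysis concerns the identity. Other covariances leave the gradient estimates unbiased while changing the weights of the Lasso. This suggests an inverse problem:

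<p align="center"><i>Which supports can label noise select, if we are free to choose its covariance?</i></p>

One might expect few. A covariance on $n$ labels has $n(n+1)/2$ parameters, and it must satisfy one inequality for each unwanted feature. Even making all the Lasso weights equal is impossible beyond about $n^2/4$ Gaussian features (Misiakiewicz and Wen, 2026). The true limits turn out to lie much further away.

### 1.1 Main contribution and paper organisation

Section 2 reduces the question to a semidefinite feasibility problem. Supports with fewer than $n$ elements are always selectable. The substantial case is that of $n$ elements, which is the number needed to fit generic labels. Section 3 states our results, which can be summarised as follows.

**Theorem (Informal).** *For a Gaussian design with $n$ samples and $d$ features, selection by a suitable noise covariance is possible below the following thresholds and impossible above them.*

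| Parametrisation | A given set of $n$ features | Every set of $n$ features |
|---|---|---|
| $\beta=\theta^2$ | $\log d\sim 0.4208\ldots\, n$ | $\log d\asymp n$ |
| $\beta=\theta_+^2-\theta_-^2$ | $\log d\sim 0.4525\ldots\, n^{2/3}$ | $\log d\asymp n^{1/3}$ |

The two parametrisations are often treated as interchangeable, yet here they have different exponents. Section 4 explains where these come from. Complete proofs are in the appendices.

### 1.2 Additional related work

The small step size limits of Li et al. (2022) and Shalova et al. (2024) cover correlated noise, and show that the implicit regulariser depends on the correlations. Aladrah et al. (2026) discuss the inverse design of implicit biases from a geometric viewpoint. To our knowledge, the set of solutions accessible through the covariance of label noise has not been determined before.

The domination conditions below are weighted forms of the recovery conditions of Fuchs (2004) and Tropp (2004). With arbitrary weights they are trivial to satisfy. The difficulty is that label noise only produces weights which are values of one positive quadratic form.

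This links our question to ellipsoid fitting (Saunderson et al., 2012), whose threshold $n^2/4$ was established by Misiakiewicz and Wen (2026), de la Cerda et al. (2026) and Koehler and Sohn (2026). There, an ellipsoid has to pass through all the points. Ours has to pass through $n+1$ points and exclude the others. Restricted isometry bounds for the associated rank one matrices (Fengler and Jung, 2019) reach sets of size $n$ only when $\log d\lesssim\sqrt n$.

### 1.3 Notations

Squares, logarithms, absolute values and the product $\odot$ of vectors are coordinatewise. We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\mathrm{Diag}(p)$ for the diagonal matrix with diagonal $p$. The design $X\in\mathbb R^{n\times d}$, with $d>n$, has nonzero columns $z_1,\dots,z_d$, and $X_S$ collects those indexed by $S$. The positive constants $c,C$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We set
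$$\varphi(x)=\tfrac12(x-1-\log x).$$

## 2 Setup and preliminaries

### 2.1 Gradient flow with correlated label noise

Given labels $y\in\mathbb R^n$, a noise level $\delta>0$ and a covariance $\Sigma\succ0$, consider
$$d\theta(t)=-\big[X^\top(X\theta(t)^2-y)\big]\odot\theta(t)\,dt+\sqrt\delta\;\theta(t)\odot\big[X^\top\Sigma^{1/2}dB(t)\big].\tag{1}$$
Here $B$ is a standard Brownian motion in $\mathbb R^n$, and $\theta(0)$ has no zero coordinate. By Itô's formula, $\beta=\theta^2$ satisfies
$$d\log\beta(t)=-\nabla L(\beta(t))\,dt+2\sqrt\delta\,X^\top\Sigma^{1/2}dB(t),\tag{2}$$
where
$$L(\beta)=\|X\beta-y\|^2+\delta\langle h,\beta\rangle,\qquad h_k=z_k^\top\Sigma z_k .$$
We call this the *positive model*. The *signed model* has predictor $\beta=\theta_+^2-\theta_-^2$. Its dynamics is (1) for the design $[X,-X]$.

### 2.2 Selection and the domination condition

**Definition 1.** Let $X_S$ be injective. A covariance $\Sigma$ *selects* $S$ if the following holds for every predictor $\beta^\dagger$ of the model with support $S$. When $y=X\beta^\dagger$ and $\delta$ is small enough, the parameters attached to features outside $S$ tend to zero exponentially fast, almost surely and from any initialisation. The set $S$ is *selectable* if some $\Sigma\succ0$ selects it.

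The covariance may thus depend on $X$ and $S$, but not on the labels. For $k\notin S$, put $w_k=(X_S^\top X_S)^{-1}X_S^\top z_k$.

**Proposition 2.** *The covariance $\Sigma$ selects $S$ if and only if, for all $k\notin S$,*
$$h_k>\langle h_S,w_k\rangle\quad\text{(positive model)},\qquad h_k>\langle h_S,|w_k|\rangle\quad\text{(signed model)}.\tag{3}$$
*In that case, for $\delta$ small enough and almost surely,*
$$\frac1t\int_0^t\beta_S(s)\,ds\longrightarrow\beta^\dagger_S-\delta\,(2X_S^\top X_S)^{-1}\big(\mathrm{sign}(\beta^\dagger_S)\odot h_S\big).\tag{4}$$

For $\Sigma=I$, the first condition in (3) is the domination condition of Pillaud-Vivien et al. (2022).

Suppose that the columns are in general position. If $|S|<n$, the projector onto the orthogonal complement of the range of $X_S$ gives $h_S=0$ and $h_{S^c}>0$. Adding a small multiple of $I$ shows that $S$ is selectable. If $|S|>n$, the labels do not determine $\beta^\dagger$. This leaves the case $|S|=n$.

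### 2.3 Empty ellipsoids and certificates

Let $|S|=n$ and let $X_S$ be invertible. The convex quadratic
$$z\longmapsto z^\top\Sigma z-\langle h_S,X_S^{-1}z\rangle\tag{5}$$
vanishes at $0$ and at each $z_i$, $i\in S$. Hence, in the positive model, $S$ is selectable exactly when some ellipsoid through these $n+1$ points leaves all the other columns strictly outside. For $\Sigma=I$ this is Delaunay's empty sphere condition, whose relation to linear programming is classical (Rajan, 1994).

**Lemma 3 (Certificate).** *If $S$ is not selectable, there is a probability vector $q$ on $S^c$ such that*
$$\sum_{k\notin S}q_kw_kw_k^\top\preceq\mathrm{Diag}(p),\tag{6}$$
*where $p=\sum_kq_kw_k$ in the positive model and $p=\sum_kq_k|w_k|$ in the signed model. In the positive model, moreover:*

*(i) there is a probability vector $\bar p$ on $S$ such that*
$$\sum_{k\notin S}q_kz_kz_k^\top\preceq\sum_{i\in S}\bar p_iz_iz_i^\top;\tag{7}$$

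*(ii) if $\Sigma$ is replaced in (1) by any locally bounded, progressively measurable process $\Sigma(t)\succeq0$, then*
$$t\longmapsto\prod_{k\notin S}\beta_k(t)^{q_k}\Big/\prod_{i\in S}\beta_i(t)^{p_i}$$
*is nondecreasing. In particular, no vector with support $S$ is a limit point of $\beta(t)$.*

In the positive model, therefore, a support which no constant covariance selects is also out of reach of every time-dependent or adaptive covariance.

## 3 Main results

From now on $X$ has independent $\mathcal N(0,1)$ entries and $d=d(n)$. The normalisation of $X$ does not affect (3).

Isotropic noise gives a point of comparison. Fix $S$ with $|S|=n$ and take $\Sigma=I$. Given $X_S$, the variable $\langle h_S,w_k\rangle$ is centred Gaussian with standard deviation at least $\|h_S\|/\|X_S\|\sim n/2$, whereas $h_k\sim n$. So w.h.p. isotropic noise fails to select $S$ as soon as $d-n\to\infty$.

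### 3.1 Selecting a given support

Let $\mathrm{MP}(d\lambda)=\frac1{2\pi}\sqrt{(4-\lambda)/\lambda}\,d\lambda$ be the Marchenko–Pastur law on $[0,4]$, and set
$$\kappa_+=\int_0^1\varphi(\lambda)\,\mathrm{MP}(d\lambda)=\frac16-\frac{\sqrt3}{8\pi}+\frac1\pi\sum_{k\ge1}\frac{\sin(k\pi/3)}{k^2}=0.4208\ldots$$
The closed form follows from the substitution $\lambda=4\sin^2\phi$. Let $u=0.4494\ldots$ be the positive solution of
$$2\sinh^2u+3u\tanh u=1,\tag{8}$$
and set
$$\kappa_\pm=\frac{\cosh^2u}{2}\Big(\frac{6\sinh^2u}{\pi}\Big)^{1/3}=0.4525\ldots$$

**Theorem 4 (A given support).** *Let $S$ be a deterministic set of $n$ features and let $\varepsilon>0$.*

*(i) Positive model. If $\log d\le(\kappa_+-\varepsilon)n$, then w.h.p. $S$ is selectable. If $\log d\ge(\kappa_++\varepsilon)n$, then w.h.p. it is not.*

*(ii) Signed model. If $\log d\le(\kappa_\pm-\varepsilon)n^{2/3}$, then w.h.p. $S$ is selectable. If $\log d\ge(\kappa_\pm+\varepsilon)n^{2/3}$, then w.h.p. it is not.*

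Below the threshold in (ii), a single covariance makes the flow use exactly the features in $S$, for almost every $y\in\mathbb R^n$ and all small enough $\delta$.

The drop from $n$ to $n^{2/3}$ is the cost of not knowing the signs of $\beta^\dagger$. If the covariance only has to work for one given sign pattern, the threshold of the signed model is again $\kappa_+n$ (Remark 12).

### 3.2 Selecting every support

**Theorem 5 (All supports).** *There is an absolute constant $c_0>0$ with the following properties.*

*(i) Positive model. If $\log d\le c_0n$, then w.h.p. every set of at most $n$ features is selectable.*

*(ii) Signed model. If $\log d\le c_0n^{1/3}$, then w.h.p. every set of at most $n$ features is selectable. If $\log d\ge n^{1/3}$, then w.h.p. some set of $n$ features is not selectable.*

The order in (i) is optimal by Theorem 4. Uniformity allows the support to depend on the data. Since a vertex of $\{\beta\ge0:X\beta=y\}$ has at most $n$ nonzero coordinates, Proposition 2 gives the following.

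**Corollary 6.** *In the positive model with $\log d\le c_0n$, the following holds w.h.p. For every $y$ and every vertex $\beta^\dagger$ of $\{\beta\ge0:X\beta=y\}$, there is a covariance such that, for $\delta$ small and from any initialisation, the time average of $\beta(t)$ converges almost surely to $\beta^\dagger+O(\delta)$. The coordinates outside the support of $\beta^\dagger$ vanish exponentially fast.*

This applies even when $y$ is generated by a very sparse vector. Every spurious vertex is then the outcome of some centred Gaussian label noise.

## 4 Proof sketch

This section is informal.

**The exponent $1$.** An ellipsoid through the vertices of a simplex receives a constant share of any Gaussian law with the same mean as these vertices and a smaller covariance. The closest such law to $\mathcal N(0,I)$ is obtained by capping the eigenvalues of the covariance at $1$, and its relative entropy is $\kappa_+n$. So every admissible ellipsoid has Gaussian measure at least about $e^{-\kappa_+n}$, and an explicit ellipsoid attains this bound. Adapting the ellipsoid to the other columns gains only a polynomial factor in $d$.

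**The exponent $2/3$.** With $Q=X_S^\top\Sigma X_S$, the signed condition reads $w^\top Qw>\sum_iQ_{ii}|w_i|$. The $j$-th smallest singular value of $X_S$ is of order $j/\sqrt n$, so $w=X_S^{-1}z$ is dominated by the lowest modes. Damping the first $J$ of them costs a probability $e^{-\Theta(J)}$. It leaves $w$ with a covariance of norm $n/J^2$ and coordinates of size $J^{-1/2}$. The condition then fails, whatever $Q$, once $n/J^2\lesssim J^{-1/2}$, that is, once $J\gtrsim n^{2/3}$.

**The exponent $1/3$.** When $S$ varies, these $J$ modes may be missing from $X_S$ altogether. This has probability $e^{-\Theta(J^2)}=e^{-\Theta(n^{4/3})}$, to be compared with about $d^n$ supports.

## 5 Conclusion

The covariance of label noise controls the selected support far beyond what a count of parameters suggests. Recovery of the sparsest predictor therefore depends on the shape of the noise within label space.

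We have not determined the sharp constants in Theorem 5. Our statements also concern the continuous time flow, at a noise level which depends on the target. Quantitative versions for the discrete algorithm, and thresholds for correlated features, remain open.

# Appendix

## A Proofs of Proposition 2 and Lemma 3

**Proof of Proposition 2.** Consider first the positive model, for an arbitrary design with nonzero columns. Let $\beta^L$ minimise $L$ on $\mathbb R_+^d$ and let $\mu=\nabla L(\beta^L)$, so that $\mu\ge0$ and $\langle\mu,\beta^L\rangle=0$. Put $r(t)=-2\int_0^tX(\beta(s)-\beta^L)\,ds$. By (2),
$$\log\beta(t)=X^\top r(t)-\mu t+e(t),\qquad e(t)=\log\beta(0)+2\sqrt\delta X^\top\Sigma^{1/2}B(t).$$
Consequently
$$\tfrac14\tfrac{d}{dt}\|r\|^2=\langle\beta-\beta^L,\,e-\log\beta\rangle-t\langle\mu,\beta\rangle.\tag{9}$$
On bounded time intervals the right-hand side is bounded above, uniformly in $\beta$. Hence there is no explosion.

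We claim that $r(t)=o(t)$ almost surely. Since $h>0$ and
$$\delta\langle h,\beta\rangle=\langle\mu,\beta\rangle+\langle y-X\beta^L,\,2X\beta^L-\dot r\rangle,$$
there is a constant vector $v$ such that $\|\beta-\beta^L\|_1\le C(1+\langle\mu,\beta\rangle)+\langle v,\dot r\rangle$. Also $-\langle\beta-\beta^L,\log\beta\rangle\le C$.

Fix $0<\eta\le1/C$. For large $t$ we have $\|e(t)\|_\infty\le\eta t$, and (9) is then at most $C+C\eta t+\eta t\langle v,\dot r\rangle$. Integrating, by parts for the last term, we find that $r^*(t)=\sup_{s\le t}\|r(s)\|$ satisfies
$$r^*(t)^2\le O(t)+C\eta t^2+C\eta\,t\,r^*(t).$$
Letting $t\to\infty$ and then $\eta\to0$ proves the claim. Therefore, almost surely,
$$\frac{\log\beta(t)}t\to-\mu,\qquad\frac1t\int_0^tX\beta(s)\,ds\to X\beta^L.\tag{10}$$
This applies to $[X,-X]$ as well.

Now take $y=X\beta^\dagger$ in either model, and put $s=\mathrm{sign}(\beta^\dagger_S)$. For small $\delta$, the predictor solving the Lasso restricted to $S$ is the right-hand side of (4). At that point, the derivative of $L$ along the column $\pm z_k$, $k\notin S$, equals
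$$\delta\big(h_k\mp\langle w_k,s\odot h_S\rangle\big).\tag{11}$$
If these numbers are positive, the restricted solution is a global one. Then (10) gives the exponential decay and, as $X_S$ is injective, the limit (4).

Conversely, exponential decay outside $S$ forces $\mu>0$ there, by (10). Then $\beta^L$ is the restricted solution, so the numbers (11) are positive. In the positive model $s=\mathbf 1$ and only the columns $+z_k$ occur. In the signed model all signs occur. This gives (3). ∎

**Proof of Lemma 3.** With $Q=X_S^\top\Sigma X_S$, condition (3) reads $\langle Q,M_k\rangle>0$ for all $k\notin S$. Here $M_k=w_kw_k^\top-\mathrm{Diag}(w_k)$ in the positive model, and $M_k=w_kw_k^\top-\mathrm{Diag}(|w_k|)$ in the signed one. The inequalities are strict, so a solution $Q\succeq0$ can be perturbed into a positive definite one. If there is no solution, then
$$\max_{Q\succeq0,\ \mathrm{tr}\,Q=1}\ \min_k\,\langle Q,M_k\rangle\le0,$$
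and the minimax theorem yields (6).

In the positive model, the diagonal of (6) gives $p\ge0$. Testing (6) on $\mathbf 1$ and using Jensen's inequality gives $(\sum_ip_i)^2\le\sum_ip_i$, so $\sum_ip_i\le1$. Conjugating (6) by $X_S$ shows that
$$W:=\sum_{i\in S}p_iz_iz_i^\top-\sum_{k\notin S}q_kz_kz_k^\top\succeq0 .$$
Increasing $p$ to a probability vector gives (i).

For (ii), note that $\sum_ip_iz_i=\sum_kq_kz_k$. By (2), the logarithm of the ratio has differential $\delta\langle\Sigma(t),W\rangle\,dt\ge0$. ∎

## B Probabilistic tools

Let $|S|=n$ and $Z=X_S$. Write $Z^\top Z=\sum_j\sigma_j^2u_ju_j^\top$, where $\sigma_1\le\dots\le\sigma_n$ and $(u_j)$ is a Haar basis independent of $(\sigma_j)$. Let $z$ be a further standard Gaussian vector, let $w=Z^{-1}z$, and let $\mathbb P_Z$ denote probability given $Z$.

We say that $w$ *violates* $Q$ if
$$w^\top Qw\le\sum_iQ_{ii}w_i\quad\text{(positive model)},\qquad w^\top Qw\le\sum_iQ_{ii}|w_i|\quad\text{(signed model)}.$$
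Thus $S$ is selectable if and only if some $Q\succeq0$, or equivalently some $Q\succ0$, is violated by no $w_k$. Put
$$\alpha(Z)=\inf_{Q\succ0}\mathbb P_Z(w\text{ violates }Q).$$

Besides the Marchenko–Pastur theorem and standard Gaussian inequalities, we use the following results.

- **Concentration** (Ledoux, 2001). A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2K^2}$. On the unit sphere of $\mathbb R^n$, or on $SO(n)$ with the Frobenius metric, the bound is $2e^{-cnt^2/K^2}$.
- **Anderson (1955).** If $\Gamma\succeq\Gamma'$, then $\mathcal N(0,\Gamma)$ gives a symmetric convex set no more mass than $\mathcal N(0,\Gamma')$ does.
- **Edelman (1988).** W.h.p. $\sigma_1\ge1/n$.
- **Szarek (1991).** There are absolute constants such that, for $j\le n/2$, we have $c_1j/\sqrt n\le\sigma_j\le c_2j/\sqrt n$ with probability at least $1-Ce^{-cj^2}$.
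- **Nets** (Blumer et al., 1989). For a class of VC dimension at most $D$, the probability that $N\ge8/\alpha$ independent samples miss some member of measure at least $\alpha$ is at most $2(2N+1)^D2^{-\alpha N/2}$.

**Lemma 7.** *Fix $Z$ with $\alpha(Z)\ge\alpha\ge e^{-n}$. If at least $n^4/\alpha$ further columns are drawn independently, then w.h.p., uniformly in $Z$, the set $S$ is not selectable.*

**Proof.** Violation is a homogeneous linear inequality in $Q$, so the corresponding sets have VC dimension at most $n^2$. Apply the bound on nets with $N=\lceil n^4/\alpha\rceil$. ∎

**Lemma 8.** *If a set has probability at least $\eta$ under $\mathcal N(m,\Gamma)$, its probability under $\mathcal N(0,I)$ is at least*
$$\frac\eta2\exp\Big(-\tfrac12\|m\|^2-\mathrm{tr}\,\varphi(\Gamma)-\sqrt{2V/\eta}\Big),\qquad V=\tfrac12\|\Gamma-I\|_F^2+m^\top\Gamma m.$$

**Proof.** Under $\mathcal N(m,\Gamma)$, the log-likelihood ratio has mean $\frac12\|m\|^2+\mathrm{tr}\,\varphi(\Gamma)$ and variance $V$. It exceeds its mean by more than $\sqrt{2V/\eta}$ with probability at most $\eta/2$. Change measure on the complement of that event. ∎

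**Lemma 9.** *Let $A\succeq0$ be an orthogonally invariant random matrix with $\mathrm{tr}\,A/\|A\|\ge\sqrt n$ w.h.p. Then $\max_i|nA_{ii}/\mathrm{tr}\,A-1|\to0$ in probability.*

**Proof.** Given the diagonal matrix $\Lambda$ of eigenvalues, $A_{ii}$ has the law of $\xi^\top\Lambda\xi/\|\xi\|^2$, with $\xi$ standard Gaussian. By Bernstein's inequality, a relative deviation $\eta<1$ has probability at most $4e^{-c\eta^2\sqrt n}$. Take a union bound over $i$. ∎

**Lemma 10 (Small singular values).** *Let $\tau$ be a fixed positive multiple of $n^{1/3}$, and put $J=\frac2\pi\sqrt{n\tau}$ and $x_j=\sigma_j/\sqrt\tau$. Let $F$ be continuous on $(0,\infty)$, with $F(x)=O(\log(1/x))$ at $0$ and $x^2F(x)$ convergent at infinity. Then, in probability,*
$$\frac1J\sum_jF(x_j)\longrightarrow\int_0^\infty F(x)\,dx.$$

**Proof.** Let $R=(Z^\top Z+sI)^{-1}$ and $T=T(s)=\mathrm{tr}\,R$. Gaussian integration by parts in $n-sT=\sum_{l,i}Z_{li}(ZR)_{li}$ gives
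$$n-s\,\mathbb ET=s\,\mathbb ET^2-\mathbb E\,\mathrm{tr}(Z^\top ZR^2).$$
Since $0\le\mathrm{tr}(Z^\top ZR^2)\le T$, it follows that
$$n-s\,\mathbb ET\le s\,\mathbb ET^2\le n+\mathbb ET,\qquad\text{and so}\qquad\mathbb ET\le\sqrt{n/s}+1/s.$$
The Poincaré inequality gives $\mathrm{Var}\,T\le4\,\mathbb E\,\mathrm{tr}(Z^\top ZR^4)\le4\,\mathbb ET/s^2$. Hence
$$T(s)\sim\sqrt{n/s}\quad\text{in probability, for }s\asymp n^{1/3}.\tag{12}$$

This is the claim for $F(x)=1/(x^2+t)$, $t>0$. By Stone–Weierstrass, the functions $(1+x^2)/(t+x^2)$ span a dense subspace of $C[0,\infty]$. The claim therefore holds whenever $(1+x^2)F\in C[0,\infty]$.

It remains to control the singularity at $0$. For $\eta<1$,
$$\sum_{x_j\le\eta}\log\frac1{x_j}\le\sum_j\log\Big(1+\frac\eta{x_j^2}\Big)=\int_0^{\eta\tau}T(s)\,ds.$$
The integral over $[0,n^{-4}]$ is at most $1/n$ when $\sigma_1\ge1/n$. The rest has mean at most $\pi\sqrt\eta\,J+O(\log n)$. Cut $F$ off near $0$ and let $\eta\to0$. ∎

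**Lemma 11.** *In the signed model, suppose that $w\sim\mathcal N(0,K)$ with $\min_i\sqrt{2K_{ii}/\pi}\ge(1+\eta)\|K\|>0$. Then $w$ violates each $Q\succ0$ with probability at least $\frac2\pi\big(\frac\eta{1+\eta}\big)^2$.*

**Proof.** Let $U=\sum_iQ_{ii}|w_i|$. Then $\mathbb E\,w^\top Qw\le\|K\|\,\mathrm{tr}\,Q\le\mathbb EU/(1+\eta)$, so
$$\frac\eta{1+\eta}\,\mathbb EU\le\mathbb E\big[U\,\mathbf 1\{w^\top Qw\le U\}\big].$$
Minkowski's inequality gives $\mathbb EU^2\le\frac\pi2(\mathbb EU)^2$. Conclude by Cauchy–Schwarz. ∎

## C Proof of Theorem 4

Asymptotic statements about functions of $Z$ are understood in probability.

### C.1 The positive model

**Below the threshold.** Fix $\eta\in(0,1)$. Let $\psi(\lambda)=\min(1,\max(\lambda,\eta))$ and $\lambda_j=\sigma_j^2/n$, and define
$$A=\psi(ZZ^\top/n)^{-1}-I\succeq0.$$
The matrix $Z^\top AZ$ is orthogonally invariant. Its trace is of order $n^2$, and its eigenvalues are $n\lambda_j(1/\psi(\lambda_j)-1)\le n(1-\psi(\lambda_j))$. By Lemma 9,
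$$r:=\max_{i\in S}z_i^\top Az_i\le\sum_j\big(1-\psi(\lambda_j)\big)+o(n).$$
Chernoff's bound then gives
$$\mathbb P_Z(z^\top Az\le r)\le e^{r/2}\det(I+A)^{-1/2}\le\exp\Big(-n\int\varphi\circ\psi\;d\mathrm{MP}+o(n)\Big).$$
The integral tends to $\kappa_+$ as $\eta\to0$. So, for $\eta$ small, w.h.p. $z_k^\top Az_k>r$ for all $k\notin S$. Taking the inner product of (7) with $A$ would then give a contradiction. By Lemma 3, $S$ is selectable.

**Above the threshold.** The uniform law on $\{0\}\cup\{z_i:i\in S\}$ has mean and covariance
$$m=\frac{Z\mathbf 1}{n+1},\qquad\Gamma_0=\frac{ZZ^\top}{n+1}-mm^\top.$$
Let $\Gamma=\min(\Gamma_0,1)$, in the spectral sense. Each quadratic (5) vanishes at these $n+1$ points, so it has mean zero under $\mathcal N(m,\Gamma_0)$. Being convex, it has nonpositive mean under $\mathcal N(m,\Gamma)$.

A centred Gaussian polynomial $Y$ of degree two satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$, by hypercontractivity. Hölder's inequality gives $\mathbb EY_-=\frac12\mathbb E|Y|\ge\frac1{18}(\mathbb EY^2)^{1/2}$, whence $\mathbb P(Y\le0)\ge1/324$. Every $Q$ is thus violated with probability at least $1/324$ when $z\sim\mathcal N(m,\Gamma)$.

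We apply Lemma 8, with $\|m\|=O(1)$ and $V=O(n)$. The spectrum of $\Gamma_0$ is bounded w.h.p., and its empirical law tends to $\mathrm{MP}$. Moreover $\det\Gamma_0=(n+1)^{-n-1}(\det Z)^2$, and $(\det Z)^2$ is distributed as a product of independent $\chi^2_1,\dots,\chi^2_n$ variables. Therefore
$$\frac1n\log\det\Gamma_0\to-1=\int\log\lambda\;\mathrm{MP}(d\lambda).$$
The function $\varphi(\min(\lambda,1))+\frac12\log\lambda$ extends continuously to $[0,\infty)$, so $\frac1n\mathrm{tr}\,\varphi(\Gamma)\to\kappa_+$. Hence $\alpha(Z)\ge e^{-\kappa_+n-o(n)}$, and Lemma 7 concludes. ∎

**Remark 12.** Suppose that, in the signed model, only one given sign pattern $s$ is required. By (11), this is the positive problem for the support columns $s_iz_i$, $i\in S$, and the excluded columns $\pm z_k$, $k\notin S$. Inequality (7) does not depend on signs, so the argument below the threshold applies unchanged. The argument above the threshold needs only the columns $+z_k$. The threshold is therefore $\kappa_+n$.

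### C.2 The signed model

Put $a=\sinh^2u$ and $b=\cosh u$, and define on $(0,\infty)$
$$f(x)=\frac1{\max(1,x^2-a)},\qquad g(x)=(b^2-x^2)_+ .$$
Note that $1/f=x^2+g-a$. Splitting at $x=b$ and using $\int_b^\infty(x^2-a)^{-1}dx=u/\sinh u$, we obtain
$$\int f=b+\frac u{\sinh u},\qquad\int\log(x^2f)=-2(b-u\sinh u),\qquad\int(x^2f-1)=\frac{b^3}3-(b-u\sinh u).$$
Equation (8) is equivalent to $b-u\sinh u=\frac23b^3$. Hence
$$\int f=\frac{b^3}{3a},\qquad\int g=\frac{2b^3}3,\qquad\int\log(x^2f)=-\frac{4b^3}3,\qquad\int\varphi(x^2f)=\frac{b^3}2.\tag{13}$$
Let $\tau_*$ be the value of $\tau$ for which $J=\frac2\pi\sqrt{n\tau}$ satisfies
$$\frac{2\tau}{\pi n}=\frac{3a}{b^3J}.\tag{14}$$
It is a constant multiple of $n^{1/3}$. The corresponding value of $J$ is $J_*=(6a/\pi)^{1/3}n^{2/3}/b$, so that $b^3J_*/2=\kappa_\pm n^{2/3}$.

**Below the threshold.** Take $\tau=\tau_*$ in Lemma 10, fix a small $\eta>0$, and let
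$$Q=\sum_jg(x_j)u_ju_j^\top .$$
By Lemmas 9 and 10, w.h.p. $\max_iQ_{ii}\le(1+\eta)\,2b^3J/(3n)$.

The unconditional law of $w/\|w\|$ is uniform on the sphere. By concentration, the inequality
$$\|w\|_1\le(1+\eta)\sqrt{2n/\pi}\,\|w\|\tag{15}$$
fails with probability at most $e^{-c\eta^2n}$ for large $n$. By Markov's inequality, w.h.p. it fails with $\mathbb P_Z$-probability at most $e^{-c\eta^2n/2}$.

Put $\omega=\sqrt\tau\,w$. If (15) holds and $w$ violates $Q$, then (14) gives
$$\omega^\top Q\omega\le2(1+\eta)^2\sqrt{ab^3J/3}\;\|\omega\|\le(1+\eta)^4\frac{b^3J}3+a\|\omega\|^2 .$$
In the basis $(u_j)$, the coordinates of $\omega$ are independent $\mathcal N(0,x_j^{-2})$ under $\mathbb P_Z$. Thus, by Lemma 10 and (13),
$$\mathbb E_Z\,e^{-\frac12\omega^\top(Q-aI)\omega}=\prod_j\big(x_j^2f(x_j)\big)^{1/2}=\exp\Big(-\frac{2b^3J}3+o(J)\Big).$$
Chernoff's bound now yields
$$\mathbb P_Z(w\text{ violates }Q)\le e^{-c\eta^2n/2}+\exp\Big(\Big[\frac{(1+\eta)^4}6-\frac23\Big]b^3J+o(J)\Big).$$
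The last exponent is $-(\kappa_\pm-O(\eta)-o(1))\,n^{2/3}$. For $\eta$ small, a union bound shows that w.h.p. no column violates $Q$.

**Above the threshold.** Take $\tau=(1+\eta)\tau_*$ in Lemma 10, and let
$$K=\frac1\tau\sum_jf(x_j)u_ju_j^\top .$$
Then $\|K\|\le1/\tau$. By Lemmas 9 and 10, $K_{ii}\sim b^3J/(3an\tau)$ uniformly in $i$. In view of the definition of $\tau_*$,
$$\tau\sqrt{2K_{ii}/\pi}\longrightarrow(1+\eta)^{3/4}>1.$$
By Lemma 11, under $\mathcal N(0,K)$ every $Q\succ0$ is violated with probability bounded below by a positive constant depending only on $\eta$.

The corresponding law of $z=Zw$ is $\mathcal N(0,\Gamma)$, where $\Gamma=ZKZ^\top$ has eigenvalues $x_j^2f(x_j)$. Lemma 10 and (13) give $\mathrm{tr}\,\varphi(\Gamma)\sim b^3J/2$ and $\|\Gamma-I\|_F^2=O(J)$. By Lemma 8,
$$\alpha(Z)\ge\exp\big(-(\sqrt{1+\eta}\,\kappa_\pm+o(1))\,n^{2/3}\big).$$
Choose $\eta$ small and apply Lemma 7. ∎

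## D Proof of Theorem 5

By Section 2.2, only sets of size $n$ need to be considered.

### D.1 The positive model

We refute all inequalities (7) at once. The test matrix is built sequentially, so that its values on the first $t$ columns depend on these columns only.

Let $m=\lfloor n/2\rfloor$. Fix an ordering of the columns, written $z_1,\dots,z_d$, and signs $s_k\in\{\pm1\}$. Let $e_1,\dots,e_m$ be the Gram–Schmidt orthonormalisation of $z_1,\dots,z_m$, and set
$$A=I-\sum_{j\le m}s_je_je_j^\top\succeq0,\qquad Y_k=\frac1nz_k^\top Az_k.$$
For $k\le m$, the vector $z_k$ is orthogonal to $e_j$ for $j>k$. Thus $nY_k=z_k^\top A_kz_k$, where
$$A_k=\sum_{j<k}(1-s_j)e_je_j^\top+(1-s_k)\Big(I-\sum_{j<k}e_je_j^\top\Big).$$
For $k>m$, put $A_k=A$. In both cases $A_k$ depends on the columns only through $z_1,\dots,z_{k-1}$, and its eigenvalues lie in $\{0,2\}$.

Write $\bar Y_k=\mathrm{tr}A_k/n$ and $\bar Y=\mathrm{tr}A/n$. Then $\bar Y_k=\bar Y$ for $k>m$, while for $k\le m$,
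$$s_k(\bar Y_k-\bar Y)=\frac{s_k}n\sum_{j=k}^ms_j-\frac{n-k+1}n\le-\frac12.\tag{16}$$

Given the preceding columns, $\mathbb E\,e^{\lambda n(Y_k-\bar Y_k)}\le e^{8\lambda^2n}$ for $|\lambda|\le1/8$. Taking $\lambda=\pm1/160$, we see that
$$\sum_{k\le t}s_k(Y_k-\bar Y_k)\le\frac t{10}\tag{17}$$
fails with probability at most $e^{-nt/3200}$. The left-hand side depends only on the first $t$ columns and signs, for which there are at most $(2d)^t$ choices. If $\log d\le n/4000$, then w.h.p. (17) holds for all $t$, all orderings and all signs.

On this event, suppose that (7) holds for some $S$. Let $\nu=\bar p-q\in\mathbb R^d$. Order the columns by decreasing $|\nu_k|$, and choose signs with $\nu_k=s_k|\nu_k|$. We have $\sum_k\nu_k=0$ and $\|\nu\|_1=2$. As $\bar p$ has at most $n$ nonzero entries, $\sum_{k\le m}|\nu_k|\ge m/n$. Using (7), then (16), then summation by parts in (17),
$$0\le\sum_k\nu_k(Y_k-\bar Y)\le\sum_k|\nu_k|s_k(Y_k-\bar Y_k)-\frac12\sum_{k\le m}|\nu_k|\le\frac2{10}-\frac m{2n}.$$
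The right-hand side is negative for large $n$, a contradiction. ∎

### D.2 The signed model: below the threshold

We start with a deterministic criterion. Its proof uses a change of density of the kind employed for subspaces of $\ell_1$ (Bourgain et al., 1989).

**Lemma 13.** *Let $H\subset\mathbb R^n$ be a subspace and let $\rho>0$. Let $E$ be the set of $k\notin S$ such that*
$$\mathrm{dist}(w_k,H)>\rho\qquad\text{or}\qquad\|w_k\|_1\le8\dim H+3\sqrt n\,\rho .$$
*If $\sum_{k\in E}\|w_k\|_1^{-1}\le\frac12$, then $S$ is selectable in the signed model.*

**Proof.** Suppose not. Take $q,p$ as in (6), and put $P=\sum_ip_i=\sum_kq_k\|w_k\|_1>0$. Testing (6) on $\mathrm{sign}(w_k)$ gives $q_k\|w_k\|_1^2\le P$, so that $\sum_{k\in E}q_k\|w_k\|_1\le P/2$.

We may therefore rescale $q,p,P$ so that $q$ has mass one on $S^c\setminus E$. Let $\mathbb E_q$ denote the average over this set. Then
$$P/2\le\mathbb E_q\|w_k\|_1\le P.$$
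Let $D=\mathrm{Diag}(p)+\frac PnI$ and $v_k=D^{-1/2}w_k$. By (6), $\mathbb E_qv_kv_k^\top\preceq I$. Decomposing $v_k$ along $D^{-1/2}H$ and its orthogonal complement, we get
$$\mathbb E_q\|v_k\|^2\le\dim H+n\rho^2/P.$$
By Cauchy–Schwarz, $\|w_k\|_1^2\le\mathrm{tr}D\,\|v_k\|^2=2P\|v_k\|^2$. Hence $P^2/4\le2P\dim H+2n\rho^2$, which gives $P\le8\dim H+\sqrt{8n}\,\rho$. This contradicts $P\ge\mathbb E_q\|w_k\|_1>8\dim H+3\sqrt n\,\rho$. ∎

Let $\ell=\log d\le c_0n^{1/3}$, $m=\lceil n^{2/3}\rceil$ and $j_0=\lceil\eta n^{2/3}\rceil$. We shall choose $\eta\le1$ first and $c_0$ afterwards. All other constants are absolute.

**Step 1: all submatrices are regular.** Let $\Pi_j$ be the projector onto the span of $u_1,\dots,u_j$. Call $Z$ *regular* if, for $j_0\le j\le n/2$,
$$c_1\frac j{\sqrt n}\le\sigma_j\le c_2\frac j{\sqrt n}\qquad\text{and}\qquad\sum_i\sqrt{[\Pi_j]_{ii}}\ge\tfrac12\sqrt{nj}.$$
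The last sum is a $\sqrt n$-Lipschitz function of the basis, which may be taken in $SO(n)$. Since $\mathbb E[\Pi_j]_{ii}=j/n$ and $\mathbb E[\Pi_j]_{ii}^2\le3j^2/n^2$, Hölder's inequality shows that its mean is at least $\sqrt{nj/3}$.

By concentration and Szarek's theorem, $Z$ is regular except with probability $Cne^{-c\eta^2n^{4/3}}$. There are at most $e^{n\ell}$ supports. So, if $c_0$ is small compared with $\eta^2$, then w.h.p. every $X_S$ is regular.

**Step 2: one column.** Fix a regular $Z$, and let $H$ be the range of $\Pi_m$. Then $\mathrm{dist}(w,H)^2$ has mean $\sum_{j>m}\sigma_j^{-2}\le Cn/m$, and $\mathrm{dist}(w,H)$ is a $(C\sqrt n/m)$-Lipschitz function of $z$. With $\rho=C_1n^{1/6}$ and $C_1$ large,
$$\mathbb P_Z\big(\mathrm{dist}(w,H)>\rho\big)\le e^{-m}.\tag{18}$$

Next, the covariance of $w$ dominates $\sigma_j^{-2}\Pi_j$. For a standard Gaussian $\xi$, the function $\|\Pi_j\xi\|_1$ is $\sqrt n$-Lipschitz and has mean at least $\sqrt{nj/(2\pi)}$. Anderson's inequality and concentration give, for large $n$,
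$$\mathbb P_Z\big(\|w\|_1\le c_3n/\sqrt j\big)\le e^{-c_3j},\qquad j_0\le j\le n/2.\tag{19}$$
We now fix $\eta$ so small that $c_3n/\sqrt{j_0}\ge8m+3\sqrt n\,\rho$ for large $n$.

**Step 3: counting exceptional columns.** Given a regular $X_S$, the probability that $N$ or more columns outside $S$ satisfy the event in (19) is at most $(de^{-c_3j})^N$. This is at most $d^{-2n}$ once $N\ge4n\ell/(c_3j)$. The same reasoning applies to (18). By a union bound, w.h.p., for every $S$ and every $j_0\le j\le n/2$,
$$\#\{k:\|w_k\|_1\le c_3n/\sqrt j\}\le\frac{Cn\ell}j,\qquad\#\{k:\mathrm{dist}(w_k,H)>\rho\}\le\frac{Cn\ell}m .$$
In particular $|E|\le Cn\ell/j_0$.

Also, w.h.p., $\|z_k\|^2\ge n/2$ and $|\langle z_i,z_k\rangle|\le C\sqrt{n\ell}$ for all $i\ne k$. Since $\|z_k\|^2=\langle X_Sw_k,z_k\rangle$, this implies $\|w_k\|_1\ge c\sqrt{n/\ell}$ for every $S$ and every $k\notin S$.

We split $\sum_{k\in E}\|w_k\|_1^{-1}$ into three parts.

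- The columns with $\|w_k\|_1>c_3n/\sqrt{j_0}$ contribute at most $C\ell/\sqrt{j_0}$.
- For each $j=2^ij_0\le n/2$, the columns with $c_3n/\sqrt{2j}<\|w_k\|_1\le c_3n/\sqrt j$ contribute at most $C\ell/\sqrt j$.
- At most $C\ell$ columns remain, and each contributes at most $C\sqrt{\ell/n}$.

Summing the geometric series,
$$\sum_{k\in E}\frac1{\|w_k\|_1}\le\frac{C\ell}{\sqrt{j_0}}+\frac{C\ell^{3/2}}{\sqrt n}\le\frac{Cc_0}{\sqrt\eta}+Cc_0^{3/2}.$$
For $c_0$ small this is at most $1/2$, and Lemma 13 applies to every $S$. ∎

### D.3 The signed model: above the threshold

Let $\log d\ge n^{1/3}$, and consider the set of Gram matrices
$$\mathcal G=\Big\{G\succ0:\ \min_i\sqrt{2[G^{-1}]_{ii}/\pi}\ge1.05\,\|G^{-1}\|\Big\}.$$
If $X_S^\top X_S\in\mathcal G$, then $\alpha(X_S)\ge c$ by Lemma 11. It suffices to find such an $S$ among the first half of the columns, since Lemma 7 then applies with the second half. We use the second moment method with a planted law.

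**Step 1: the planted law.** Let $\tau=\frac32n^{1/3}$. Let $\widetilde{\mathbb P}$ be the law of $G=\tau I+Z^\top Z+\xi\xi^\top$, where $\xi$ is an independent standard Gaussian vector. Under this law $\|G^{-1}\|\le1/\tau$, and $\mathrm{tr}\,G^{-1}$ differs from $T(\tau)$ by at most $1/\tau$. By (12) and Lemma 9, uniformly in $i$,
$$\tau\sqrt{2[G^{-1}]_{ii}/\pi}\longrightarrow\sqrt{2/\pi}\,(3/2)^{3/4}=1.08\ldots$$
Hence $\widetilde{\mathbb P}(\mathcal G)\to1$.

**Step 2: its marginals.** For $1\le t\le n$, let $G_t$ be a principal $t\times t$ block. Let $\Lambda_t$ be the density of its law under $\widetilde{\mathbb P}$ with respect to its law when $G=Z^\top Z$.

The $t\times t$ Wishart law with $r$ degrees of freedom has density $c_{r,t}(\det G_t)^{(r-t-1)/2}e^{-\mathrm{tr}\,G_t/2}$. Under $\widetilde{\mathbb P}$, the matrix $G_t-\tau I$ is Wishart with $n+1$ degrees of freedom. Thus
$$\Lambda_t=\frac{c_{n+1,t}}{c_{n,t}}\,e^{\tau t/2}\,\frac{\det(G_t-\tau I)^{(n-t)/2}}{(\det G_t)^{(n-t-1)/2}}\,\mathbf 1\{G_t\succ\tau I\}\le\frac{c_{n+1,t}}{c_{n,t}}\,e^{\tau t/2}\sqrt{\det G_t}.$$
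Here $c_{n,t}/c_{n+1,t}=\prod_{i=0}^{t-1}\mathbb E\chi_{n-i}\ge(2/\pi)^{t/2}$. Hadamard's inequality and the independence of the diagonal entries give $\widetilde{\mathbb E}\sqrt{\det G_t}\le(n+1+\tau)^{t/2}$. For large $n$, therefore,
$$\mathbb E\Lambda_t^2=\widetilde{\mathbb E}\Lambda_t\le(ne^{\tau/2})^t .$$
We also set $\Lambda_0=1$.

**Step 3: the second moment.** Form $n$ disjoint groups of $N=\lfloor d/(2n)\rfloor$ columns within the first half. Let
$$Y=N^{-n}\sum_S\Lambda_n(X_S^\top X_S)\,\mathbf 1\{X_S^\top X_S\in\mathcal G\},$$
where $S$ ranges over the sets with one column in each group. Then $\mathbb EY=\widetilde{\mathbb P}(\mathcal G)\to1$.

By rotation invariance, the conditional expectation of $\Lambda_n(X_S^\top X_S)$ given $t$ of the columns depends only on their Gram matrix, so it equals $\Lambda_t$. For two sets sharing exactly $t$ columns, the product of the corresponding terms thus has expectation at most $\mathbb E\Lambda_t^2$. The proportion of such pairs is at most $\binom ntN^{-t}$. Consequently
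$$\mathbb EY^2\le\sum_{t=0}^n\binom ntN^{-t}(ne^{\tau/2})^t=\Big(1+\frac{ne^{\tau/2}}N\Big)^n\longrightarrow1,$$
because $\tau/2=\frac34n^{1/3}$ and $\log d\ge n^{1/3}$. It follows that $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\to1$, so w.h.p. the required set $S$ exists. ∎
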